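# On the Approximation Ratio of Fixed Relaxations for the Semidefinite Affine Rank Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ linear equations in an $n\times n$ positive semidefinite matrix, with fixed coefficients and a varying right-hand side. We ask how close semidefinite relaxations with objectives chosen in advance can come to the minimum rank on every instance. For Gaussian equations with $n\ll m\ll n^2$, the best approximation ratio of a finite family of relaxations is $2+o(1)$. One explicit diagonal objective achieves a constant ratio, and one designed objective achieves $1+o(1)$ on almost every instance. For a target rank $k$, one relaxation suffices below about $nk$ measurements, whereas no finite number suffices between $nk$ and about $2nk$. Finally, every generic system has one objective whose worst-case rank is within one of the best possible.

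## Introduction

Given symmetric $n\times n$ matrices $M_1,\dots,M_m$ and a vector $y\in\mathbb R^m$, the *Semidefinite Affine Rank Feasibility* problem is

$$
\text{find } X\succeq0\quad\text{subject to}\quad \langle M_i,X\rangle=y_i\ \ (i=1,\dots,m),\quad \operatorname{rank}X\le k. \tag{1}
$$

In applications such as power system state estimation, the matrices stay fixed while $y$ changes, so relaxations can be designed once for a whole class of instances. Ashraphijuo, Madani, and Lavaei (2016) show that finitely many linear objectives recover all matrices of rank $k$ when the $M_i$ are generic and $m>k(2n-k)$. Molybog and Lavaei (2019) bound the number of these objectives.

These results cover instances whose minimum rank is below roughly $m/2n$. Almost every $y$ has minimum rank at least $m/n$. This leads to the question studied here: *without any promise on the instance, how close to the minimum rank can fixed objectives come?*

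Two types of guarantees are available. For Gaussian measurements, trace minimization is exact up to a small multiple of the rank $m/n$ (Recht, Fazel, and Parrilo, 2010; Candès and Plan, 2011). For arbitrary measurements, every extreme feasible point has rank at most $\sqrt{2m}$ (Barvinok, 1995; Pataki, 1998). Together they give a ratio of order $n/\sqrt m$, which is unbounded when $m\ll n^2$.

Smaller ranks are guaranteed for sparse systems (Madani et al., 2017) and for random quadratic programs with very few constraints (Burer and Ye, 2020). Randomness alone does not produce low rank: a Gaussian objective over correlation matrices has optimal rank of order $n^{2/5}$ (Esfandiari and Hajiaghayi, 2026).

This paper determines the optimal ratio of finite families for Gaussian measurements. To our knowledge, it also gives the first relaxation with a constant ratio on all right-hand sides in this model.

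### Notation

The space $\mathbb S_n$ of real symmetric matrices has dimension $D=n(n+1)/2$, and we assume $1\le m<D$. Its matrices of rank $r$ form a manifold of dimension $d_r=nr-r(r-1)/2$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. A matrix has *inertia* $(a,b)$ if it has exactly $a$ positive and $b$ negative eigenvalues. The orthogonal projection onto a subspace $S$ is $P_S$. We write

$$
\mathcal A(X)=[\langle M_i,X\rangle]_{i=1}^m,\qquad M(u)=\sum_i u_iM_i,\qquad \mathcal K=\ker\mathcal A,\qquad \mathcal E=\mathcal K^\perp=\operatorname{span}\{M_i\}.
$$

The Gaussian width of a set is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ for a standard Gaussian $g$. The letter $C$ denotes absolute constants that may change between occurrences.

## Problem Formulation

A **class** is a tuple $(M_1,\dots,M_m)$. It is **Gaussian** if the $M_i$ are independent standard Gaussian vectors in $(\mathbb S_n,\|\cdot\|_F)$. The relaxation with objective $N\in\mathbb S_n$ is

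$$
\text{minimize }\langle N,X\rangle\quad\text{subject to}\quad\mathcal A(X)=y,\quad X\succeq0. \tag{2}
$$

For a feasible $y$, let $\mu(y)$ be the smallest rank of a feasible matrix. Let $\rho_N(y)$ be the largest rank of an optimal solution of (2), or $\infty$ if there is none. Taking the largest rank excludes vacuous objectives such as $N=0$.

A finite family $\mathcal N$ of objectives may depend on the class but not on $y$. Set $\rho_{\mathcal N}(y)=\min_{N\in\mathcal N}\rho_N(y)$. The **approximation ratio** of $\mathcal N$ is the maximum of $\rho_{\mathcal N}(y)/\mu(y)$ over feasible $y\ne0$.

Finally, let $L_k$ be the smallest size of a family such that $\rho_{\mathcal N}(y)\le k$ whenever $\mu(y)\le k$. This is the number of relaxations needed to solve all feasible instances of (1).

## Main Results

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is $c>0$ such that a Gaussian class with $m\le cn^2$ has the following properties with probability at least $1-2e^{-cn}$.*

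*(a) Every $y\in\mathbb R^m$ is feasible, and one objective $N$ satisfies $\rho_N(y)\le\lceil(1+\varepsilon)m/n\rceil$ for all $y$. Almost every $y$ has $\mu(y)\ge m/n$.*

*(b) Some finite family satisfies $\rho_{\mathcal N}(y)=\mu(y)$ whenever $\mu(y)\le m/2n$.*

*(c) For every integer $k$ with $(1+\varepsilon)m/2n\le k<m/n$ and every finite family $\mathcal N$, there is an instance with $\mu(y)=k$ and $\rho_{\mathcal N}(y)\ge m/n$.*

Part (b) is the theorem of Ashraphijuo, Madani, and Lavaei (2016), and parts (a) and (c) are new. Part (c) does not rely on ties. On the instance constructed, *all* optimal solutions have rank at least $m/n$, for every objective in the family outside $\mathcal E$. Objectives in $\mathcal E$ are constant on each feasible set.

**Corollary 1.** *If $m/n\to\infty$ and $m/n^2\to0$, the smallest approximation ratio of a finite family for a Gaussian class converges to $2$ in probability.*

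*Proof.* The objectives in (a) and (b) together have ratio at most $2(1+\varepsilon)+2n/m$. Part (c) with $k=\lceil(1+\varepsilon)m/2n\rceil$ gives the lower bound $2/(1+\varepsilon)-o(1)$. $\square$

The theorem also shows that more measurements can make the class harder.

**Corollary 2.** *On the event of Theorem 1,*

$$
L_k=1\ \text{ if } m\le\frac{nk}{1+\varepsilon},\qquad
L_k=\infty\ \text{ if } nk<m\le\frac{2nk}{1+\varepsilon},\qquad
L_k<\infty\ \text{ if } m\ge2nk.
$$

If $m/n$ tends to a finite non-integer, the two bounds in (a) coincide for small $\varepsilon$, since ranks are integers. One relaxation then minimizes the rank exactly for almost every $y$.

The objective in (a) depends on the class. A constant ratio can be obtained without looking at the class.

**Theorem 2.** *There are absolute constants $c,C>0$, $\eta\in(0,1)$ and $\beta\in\mathbb N$ such that, for a Gaussian class with $m\le cn^2$, the single objective*

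$$
N=\operatorname{diag}(\eta I_s,\,I_{n-s}),\qquad s=\beta\lceil m/n\rceil,
$$

*has approximation ratio at most $C$ with probability at least $1-2e^{-cn}$.*

Two-level weights are normally used to encode prior knowledge of the solution (Eftekhari, Yang, and Wakin, 2018). Here they carry no such knowledge, yet they cannot be dropped. The next statement, included only for this comparison, reflects the spectral edge effect studied by Esfandiari and Hajiaghayi (2026).

**Proposition 1.** *If $n\le m=o(n^2)$, the objective $N=I$ has approximation ratio $\Omega((n^2/m)^{2/5})$ for a Gaussian class, with probability tending to one.*

The last result holds in every dimension and involves no randomness. Let $p$ be the maximum of $\mu(y)$ over feasible $y$. No method can guarantee a rank below $p$.

**Definition 1.** *A class is nondegenerate if $M(u)H\ne0$ for all nonzero $u\in\mathbb R^m$ and all nonzero $H\in\mathcal K$.*

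This is a homogeneous form of the nondegeneracy of Alizadeh, Haeberly, and Overton (1997). It holds generically by Lemma 1.

**Theorem 3.** *Every nondegenerate class has an objective $N$ with $\rho_N(y)\le p+1$ for all feasible $y$. For every $n\ge3$, there is a nonempty open set of classes on which $p+1$ cannot be replaced by $p$.*

## Proofs

We use two standard facts from convex analysis.

- **Duality.** If (2) has a positive definite feasible point and an optimal solution, then some $Y=N+M(u)\succeq0$ satisfies $YX=0$ for every optimal $X$. Conversely, if $Y=N+M(u)\succeq0$, $X\succeq0$ and $YX=0$, then $X$ is optimal for $y=\mathcal A(X)$.
- **Separation.** If $\{X:\mathcal A(X)=y\}$ is nonempty and contains no positive definite matrix, then some nonzero $M(u)\succeq0$ has $u^Ty\le0$.

We also use Theorem 1.4 of Liaw et al. (2017). Let $\Gamma$ have $q$ rows and independent standard normal entries, and let $T$ be bounded. With probability at least $1-e^{-t^2}$,

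$$
\sup_{x\in T}\big|\|\Gamma x\|-\sqrt q\,\|x\|\big|\le C\Big(w(T)+t\sup_{x\in T}\|x\|\Big). \tag{3}
$$

Take the nuclear norm ball and $t=\sqrt n$. There is an absolute $C_0\ge1$ such that, with probability at least $1-e^{-n}$, a Gaussian class satisfies

$$
\big|\|\mathcal A(X)\|-\sqrt m\,\|X\|_F\big|\le C_0\sqrt n\,\|X\|_*\qquad\text{for all }X\in\mathbb S_n. \tag{4}
$$

In probabilistic statements we may assume that $n$ is large, because $c$ can be decreased.

**Lemma 1.** *(i) Nondegenerate classes form an open set of full measure. (ii) If $T\subset\mathbb S_n\setminus\{0\}$ is semialgebraic and $\dim T<m$, then $\mathcal K\cap T=\emptyset$ for almost every class.*

*Proof.* (i) Openness follows from compactness of the unit spheres. The pairs $(u,H)$ with $\|u\|=\|H\|_F=1$ and $\operatorname{rank}H=r$ form a set of dimension $m+d_r-2$. For a fixed pair, $M(u)H=0$ imposes $d_r$ independent linear conditions on the class. The equations $\langle M(v),H\rangle=0$ for $v\perp u$ impose $m-1$ more. Hence the degenerate classes have dimension at most $mD-1$.

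(ii) For each $H\in T$, the equation $\mathcal A(H)=0$ imposes $m$ conditions. The exceptional classes therefore have dimension at most $mD-m+\dim T<mD$. $\square$

A regular zero of a quadratic map is known to make the map surjective (Agrachev and Sachkov, 2004, Chapter 20). The next lemma turns such a zero into an objective. Its proof is related to the local stability argument of Cifuentes et al. (2022), but its conclusion holds for all $y$.

**Lemma 2.** *Suppose that the class is nondegenerate and $\mathcal K$ contains $Z\succeq0$ of rank $r\ge1$. Then every $y\in\mathbb R^m$ has a positive definite feasible point, and some $N\succ0$ satisfies $\rho_N(y)\le r$ for all $y$.*

*Proof.* If $M(u)\succeq0$, then $\langle M(u),Z\rangle=0$ gives $M(u)Z=0$, so $u=0$. Thus $\mathcal A$ is surjective and, by separation, $\mathcal K$ contains some $X_0\succ0$. This proves the first claim.

Let $P$ project onto the range of $Z$, and define

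$$
N_\eta=I-P+\eta P,\qquad \mathcal U_\eta=\{u:N_\eta+M(u)\succeq0\}.
$$

Each $\mathcal U_\eta$ is compact, because $\langle N_\eta+M(u),X_0\rangle$ does not depend on $u$. These sets decrease to $\mathcal U_0$ as $\eta\downarrow0$.

If $u\in\mathcal U_0$, then $N_0+M(u)$ is positive semidefinite and orthogonal to $Z$, so it annihilates $Z$. Since $N_0Z=0$, we get $M(u)Z=0$ and hence $u=0$. Therefore, for some $\eta>0$, every $u\in\mathcal U_\eta$ has $\|M(u)\|_2<1$.

For these $u$, the form $N_\eta+M(u)$ is positive definite on $\ker P$, so its corank is at most $r$. Since $N_\eta\succ0$, the minimum in (2) is attained. Duality completes the proof. $\square$

An indefinite matrix in $\mathcal K$ has the opposite effect.

**Lemma 3.** *Let $2k\le n$ and $m\le d_{2k}-2$. The following holds for almost every class. Suppose that $\mathcal K$ contains a positive definite matrix and a matrix of inertia $(k,k)$. Then, for every finite $\mathcal N\subset\mathbb S_n\setminus\mathcal E$, there is a nonempty relatively open set of rank-$k$ matrices $X\succeq0$ that are not optimal at $y=\mathcal A(X)$ for any $N\in\mathcal N$.*

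*Proof.* Assume that the class is nondegenerate, and let $\mathcal Z$ be the set of matrices of inertia $(k,k)$ in $\mathcal K$. The normal space of the rank-$2k$ manifold at $H\in\mathcal Z$ is $\{Y:YH=0\}$, which meets $\mathcal E$ only at zero. By transversality, $\mathcal Z$ is a real manifold of dimension $d_{2k}-m$.

The complex symmetric matrices of rank at most $2k$ form an irreducible projective variety of dimension $d_{2k}-1$ that spans its ambient space. If such a variety has dimension at least two, its general hyperplane section is irreducible and spans the hyperplane (Harris, 1992, Proposition 18.10). Almost every real hyperplane is general in this sense. Applying this $m$ times, we see that for almost every class the cone

$$
\mathcal Z_{\mathbb C}=\{H\in\mathcal K\otimes\mathbb C:\operatorname{rank}H\le2k\}
$$

is irreducible of dimension $d_{2k}-m$ and spans $\mathcal K\otimes\mathbb C$.

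For $N\notin\mathcal E$, the equation $\operatorname{tr}(NH)=0$ thus defines a subvariety of $\mathcal Z_{\mathbb C}$ of smaller dimension. Its real points have dimension less than $\dim\mathcal Z$. Hence there is $H\in\mathcal Z$ with $\langle N,H\rangle\ne0$ for all $N\in\mathcal N$.

Write $H=AA^T-BB^T$, where $[A\ B]$ has $2k$ independent columns. With $U=(A+B)/\sqrt2$ and $V=(A-B)/\sqrt2$, we have $H=UV^T+VU^T$. If $X_0=UU^T$ were optimal for some $N\in\mathcal N$, duality would give $Y=N+M(u)$ with $YU=0$. Then $\langle N,H\rangle=\langle Y,H\rangle=0$, a contradiction.

So each $N\in\mathcal N$ has a feasible point $X_N$ at $y=\mathcal A(X_0)$ of lower cost than $X_0$. Adding a small positive definite element of $\mathcal K$, we may take $X_N\succ0$. For every $X$ near $X_0$, the matrix $X_N+X-X_0$ is feasible at $\mathcal A(X)$ and costs less than $X$. $\square$

It remains to find the required matrices in $\mathcal K$. For rank one, this asks for a real zero of random quadratic forms, which was studied by Wschebor (2005) and Montanari and Subag (2024). We need arbitrary inertia and growing rank. As in Frieze (1990), we amplify a weak second moment bound by concentration.

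**Lemma 4.** *For every $\varepsilon\in(0,1)$, there is $c>0$ with the following property. If $r=a+b\le cn$ and $m\le(1-\varepsilon)nr$, then the kernel of a Gaussian class contains a matrix of inertia $(a,b)$ with probability at least $1-2e^{-cn}$.*

*Proof.* Set

$$
R=\sqrt{nr},\qquad J=\operatorname{diag}(I_a,-I_b),\qquad \gamma=\frac{\varepsilon}{32C_0},\qquad \theta=\frac{\gamma\varepsilon}{112}.
$$

For $U\in\mathbb R^{n\times r}$ with orthonormal columns, define

$$
X_U=\frac{UJU^T}{\sqrt r},\qquad T_U(W)=\frac{WJU^T+UJW^T}{\sqrt r},\qquad \mathcal W_U=\{W\in\mathbb R^{n\times r}:U^TW=0,\ \|W\|_2\le1\}.
$$

Then $\|X_U\|_F=1$, and $\|T_U(W)\|_F\le\sqrt2$ on $\mathcal W_U$. Call a class *good* if, for some $U$,

- (i) $\|\mathcal A(X_U)\|\le2\theta R$, and
- (ii) $\mathcal A(T_U(\mathcal W_U))$ contains the centered ball of radius $\varepsilon R/8$.

*Step 1: a planted distribution.* Let $\mathbb P$ be the Gaussian law. Define $\mathbb Q$ by drawing $U$ uniformly, drawing an independent Gaussian class, and multiplying the component of each $M_i$ along $X_U$ by $\theta$. By Markov's inequality, (i) has $\mathbb Q$-probability at least $3/4$.

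Let the columns of $U_\perp$ be an orthonormal basis of $\ker U^T$. Under $\mathbb Q$, the matrices $G_i=\sqrt2\,U_\perp^TM_iUJ$ are independent standard Gaussian $(n-r)\times r$ matrices. The convex set in (ii) has support function $u\mapsto\sqrt{2/r}\,\|\sum_iu_iG_i\|_*$.

Gordon's (1985) inequality states that $\mathbb E\min_{\|u\|=1}\max_{x\in T}\langle u,\Gamma x\rangle\ge w(T)-\sqrt m$ when $\Gamma$ is standard Gaussian with $m$ rows and $T$ is a closed subset of the unit sphere. Apply it to $T=\{\Omega/\sqrt r:\Omega^T\Omega=I_r\}$, and use $\mathbb E\sigma_{\min}(G_1)\ge\sqrt{n-r}-\sqrt r$ (Davidson and Szarek, 2001). For small $c$,

$$
\mathbb E\min_{\|u\|=1}\frac{\|\sum_iu_iG_i\|_*}{\sqrt r}\ \ge\ \sqrt{r(n-r)}-r-\sqrt m\ \ge\ \frac{\varepsilon R}{4}.
$$

The minimum is a 1-Lipschitz function of $(G_i)$. By Gaussian concentration, (ii) has probability at least $3/4$. Hence $\mathbb Q(\text{good})\ge1/2$.

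*Step 2: the second moment.* Let $U,U'$ be independent and uniform, and set $t=\langle X_U,X_{U'}\rangle$. Gaussian integration gives

$$
\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\mathbb E\big(1-(1-\theta^2)^2t^2\big)^{-m/2}\le\mathbb E(1-|t|)^{-m/2}.
$$

Since $|t|\le\|U^TU'\|_F^2/r$, the arithmetic–geometric mean inequality gives

$$
1-|t|\ge\Lambda^{1/r},\qquad \Lambda=\det\big(U'^T(I-UU^T)U'\big).
$$

The variable $\Lambda$ has Wilks' distribution: it is a product of independent $\operatorname{Beta}(\alpha_i,r/2)$ variables with $\alpha_i=(n-r-i+1)/2$, $i=1,\dots,r$ (Anderson, 2003, Section 8.4).

Put $h=m/2r$. Then $\alpha_i+r/2\le n/2$ and, for small $c$, $\alpha_i-h-1\ge\varepsilon n/4$. The logarithmic derivative of the gamma function at $x>1$ lies between $\log(x-1)$ and $\log x$. Therefore

$$
\mathbb E\Lambda^{-h}=\prod_{i=1}^r\frac{\Gamma(\alpha_i+r/2)}{\Gamma(\alpha_i)}\cdot\frac{\Gamma(\alpha_i-h)}{\Gamma(\alpha_i-h+r/2)}\le(2/\varepsilon)^{r^2/2}.
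$$

Since $r^2\le cR^2$, the Cauchy–Schwarz inequality yields, for small $c$,

$$
\mathbb P(\text{good})\ge\tfrac14(\varepsilon/2)^{r^2/2}\ge e^{-\theta^2R^2/2}.
$$

*Step 3: concentration.* Let $f$ be the Euclidean distance from a class to the set of good classes. Gaussian concentration gives $\mathbb P(f=0)\le e^{-(\mathbb Ef)^2/2}$, so $\mathbb Ef\le\theta R$. A second application gives $f<2\theta R$ with probability at least $1-e^{-\theta^2R^2/2}$.

Assume this event and (4). Then $\mathcal A=\mathcal A_0+\Delta$, where $\mathcal A_0$ is good with some witness $U$, and $\|\Delta(X)\|\le2\theta R\|X\|_F$ for all $X$.

*Step 4: an exact zero.* For $W\in\mathcal W_U$,

$$
r^{-1/2}\mathcal A\big((U+\gamma W)J(U+\gamma W)^T\big)=\gamma\mathcal A_0(T_U(W))+e(W), \tag{5}
$$

where $e(W)=\mathcal A(X_U)+\gamma\Delta(T_U(W))+\gamma^2r^{-1/2}\mathcal A(WJW^T)$. By (i), Step 3 and (4),

$$
\|e(W)\|\le(4\theta+3\theta+2C_0\gamma^2)R=\gamma\varepsilon R/8.
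$$

By (ii), the correspondence

$$
W\mapsto\{W'\in\mathcal W_U:\gamma\mathcal A_0(T_U(W'))=-e(W)\}
$$

has nonempty convex values. Its graph is closed, so Kakutani's theorem provides a fixed point. At that point (5) vanishes. Since $U^T(U+\gamma W)=I$, the matrix $(U+\gamma W)J(U+\gamma W)^T\in\mathcal K$ has inertia $(a,b)$. $\square$

**Proof of Theorem 1.** We assume throughout the almost sure conclusions of Lemmas 1 and 3.

(a) Apply Lemma 4 with $\varepsilon/2$ and inertia $(\lceil(1+\varepsilon)m/n\rceil,0)$, and then apply Lemma 2. The matrices of rank less than $m/n$ form a set of dimension less than $m$, so their image under $\mathcal A$ has measure zero.

(b) We include the short argument. Let $k=\lfloor m/2n\rfloor$. By Lemma 1(ii), applied to matrices of unit norm, $\mathcal K$ almost surely contains no nonzero matrix of rank at most $2k$.

Fix a $k$-dimensional subspace $S$ and let $N=I-P_S$. We claim that every $X\succeq0$ with range in a $k$-dimensional subspace sufficiently close to $S$ is the unique optimum at $\mathcal A(X)$. Otherwise, there are $S_i\to S$, matrices $X_i\succeq0$ with range in $S_i$, and feasible $X_i'\ne X_i$ of no larger cost. A limit point $H\in\mathcal K$ of $(X_i'-X_i)/\|X_i'-X_i\|_F$ has a positive semidefinite compression to $S^\perp$ with nonpositive trace. This compression vanishes, so $\operatorname{rank}H\le2k$, a contradiction. Compactness of the Grassmannian gives a finite family.

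(c) Apply Lemma 4 with $\varepsilon/2$ and inertia $(k,k)$, taking a union bound over the at most $n$ values of $k$. By the proof of (a), $\mathcal K$ also contains a positive definite matrix. For small $c$,

$$
d_{2k}\ge2nk(1-k/n)\ge(1+\varepsilon)(1-c)m\ge m+2.
$$

Hence Lemma 3 applies to $\mathcal N\setminus\mathcal E$.

Fix, independently of the class, a countable dense set of positive semidefinite matrices of rank $k$. For each member $X$, apply Lemma 1(ii) to

$$
\{X'-X:X'\ne X,\ \operatorname{rank}X'<m/n\}.
$$

Almost surely, each member is the only matrix of rank less than $m/n$ with its measurements.

Choose a member $X$ in the open set of Lemma 3, and let $y=\mathcal A(X)$. Then $\mu(y)=k$. For $N\in\mathcal N\setminus\mathcal E$, every optimal solution differs from $X$ and so has rank at least $m/n$. For $N\in\mathcal E$, all feasible points are optimal and $\rho_N(y)=n$. $\square$

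**Proof of Theorem 2.** Let $j=\lceil m/n\rceil$, $\tau_0=1/(4C_0)$ and $\eta=\tau_0^2/100$. We take $\beta$ large and then $c$ small, so that $s=\beta j\le n/2$. Assume (4). For $u\in\mathbb R^m$, write $\tau=\sqrt n\,\|u\|$ and

$$
M(u)=\begin{bmatrix}A&B^T\\B&F\end{bmatrix},\qquad A\in\mathbb S_s.
$$

By (4), $|\langle M(u),X\rangle|\le2C_0\tau\sqrt j\,\|X\|_F$ whenever $\operatorname{rank}X\le j$. Thus the $j$ largest singular values of $M(u)$ satisfy

$$
\sum_{i\le j}\sigma_i^2\le4C_0^2\tau^2j, \tag{6}
$$

and so do those of its submatrices $B$ and $F$.

Apply (3) with $t=\sqrt n$ twice: to $\mathcal A$ at the single point $\operatorname{diag}(I_s,0)$, and to the map $u\mapsto\sqrt2B$ on the unit sphere. With probability at least $1-2e^{-n}$, every $u$ satisfies

$$
\operatorname{tr}A\le\frac{C\tau s}{\sqrt\beta},\qquad \|B\|_F^2\ge\frac{\tau^2}{2}\Big(\sqrt{s/2}-C\sqrt j\Big)^2\ge\frac{s\tau^2}{8}. \tag{7}
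$$

*A rank bound for every instance.* Let $Q$ be the spectral projection of $F$ for the interval $[-\frac12,\frac12]$. If $\tau\le\tau_0$, then (6) gives $\operatorname{rank}(I-Q)<j$. For $\beta\ge64C_0^2$, (6) and (7) then give $\|QB\|_F^2\ge s\tau^2/16$.

Suppose that $Y=N+M(u)\succeq0$ and $\tau=\tau_0$. Testing $Y$ against $V=\begin{bmatrix}I_s\\-QB/2\end{bmatrix}$ gives

$$
0\le\operatorname{tr}(V^TYV)\le\eta s+\operatorname{tr}A-\tfrac58\|QB\|_F^2\le s\Big(\eta+\frac{C\tau_0}{\sqrt\beta}-\frac{\tau_0^2}{32}\Big).
$$

The last expression is negative for large $\beta$, a contradiction. The set $\{u:N+M(u)\succeq0\}$ is convex and contains zero, so all its points have $\tau<\tau_0$. At each of them, $I+F$ is positive definite on the range of $Q$. Hence $N+M(u)$ has corank at most $s+j$.

Since this set is bounded, no $u\ne0$ has $M(u)\succeq0$. As in Lemma 2, every $y$ has a positive definite feasible point. Duality gives

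$$
\rho_N(y)\le(\beta+1)j\qquad\text{for all }y. \tag{8}
$$

*Exactness for small rank.* Let $X^*$ be feasible of rank $k=\mu(y)$, let $X$ be optimal, and set $H=X-X^*\in\mathcal K$. The matrix $\widetilde H=N^{1/2}HN^{1/2}$ has nonpositive trace and at most $k$ negative eigenvalues. Thus

$$
\eta\|H\|_*\le\|\widetilde H\|_*\le2\sqrt k\,\|\widetilde H\|_F\le2\sqrt k\,\|H\|_F.
$$

By (4), $\sqrt m\,\|H\|_F\le2C_0\eta^{-1}\sqrt{nk}\,\|H\|_F$. So $H=0$ if $k<\eta^2m/(4C_0^2n)$. For every other $y\ne0$, we have $j\le(1+4C_0^2/\eta^2)k$, and (8) gives a constant ratio. $\square$

**Proof of Proposition 1.** Let $r=\lceil(m^3/n)^{1/5}\rceil$, $\lambda=\sqrt{2n}$ and $\delta=C(r/n)^{2/3}$ with $C$ large. Then $\delta\to0$ and $\delta\lambda\to\infty$. By eigenvalue rigidity (Erdős, Yau, and Yin, 2012, Theorem 2.2), the top $r$ eigenvalues of $M_1$ lie in $[(1-\delta)\lambda,2\lambda]$ with probability tending to one.

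Let $X_0$ be $1/r$ times their spectral projection, and let $y=\mathcal A(X_0)$. Every trace minimizer at $y$ belongs to

$$
T=\{X\succeq0:\operatorname{tr}X\le1,\ \langle M_1,X\rangle\ge(1-\delta)\lambda\}.
$$

For an independent copy $G$ of $M_1$ and $X\in T$,

$$
\sqrt\delta\,\langle G,X\rangle\le2\delta\lambda+\xi,\qquad \xi=\big(\lambda_{\max}(M_1+\sqrt\delta\,G)-\sqrt{1+\delta}\,\lambda\big)_+.
$$

Since $\mathbb E\lambda_{\max}(G)\le\lambda$ (Davidson and Szarek, 2001), concentration gives $\mathbb E\xi\le C$. By Markov's inequality, $w(T)\le3\sqrt\delta\,\lambda$ with probability tending to one.

Condition on $M_1$, and apply (3) to $M_2,\dots,M_m$ on $T-X_0$ with $t=\sqrt{\delta n}$. Every minimizer satisfies $\|X-X_0\|_F^2\le C\delta n/m\le C/r$, so $\|X\|_F^2\le C/r$. Also $\operatorname{tr}X\ge(1-\delta)/2$. Hence $\operatorname{rank}X\ge(\operatorname{tr}X)^2/\|X\|_F^2\ge r/C$, whereas $\mu(y)\le Cm/n$ by Theorem 1(a). $\square$

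**Proof of Theorem 3.** First suppose that $\mathcal K$ contains a nonzero positive semidefinite matrix. By Lemma 2, every $y$ is feasible. Choose $X\succeq0$ of rank at most $p$ with $\mathcal A(X)=-\mathcal A(e_1e_1^T)$. Applying Lemma 2 to $Z=X+e_1e_1^T$ gives the objective.

Otherwise, all feasible sets are compact. We claim that every nonzero $M(u)\succeq0$ has corank at most $p$. Let $S$ be its kernel. Any feasible $X$ at $y=\mathcal A(P_S)$ is orthogonal to $M(u)$, so $M(u)(X-P_S)=0$. Nondegeneracy gives $X=P_S$. Hence $\dim S=\mu(y)\le p$.

Take $N=-e_1e_1^T$. If $y$ has a positive definite feasible point, every optimal solution is annihilated by some $Y=M(u)-e_1e_1^T\succeq0$. Here $M(u)$ is nonzero and positive semidefinite, so $Y$ has corank at most $p+1$. For any other feasible $y$, separation gives a nonzero $M(u)\succeq0$ that annihilates all feasible matrices. Their ranks are at most $p$.

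For sharpness, consider

$$
M_1=I,\qquad M_2=e_1e_1^T-e_2e_2^T,\qquad M_3=e_1e_2^T+e_2e_1^T,
$$

or any sufficiently small perturbation. A nonempty bounded feasible set defined by three equations contains a matrix of rank at most one when $n\ge3$ (Barvinok, 2001). Thus $p=1$.

Given $N$, let $Y(a,b)=N+aM_2+bM_3-tM_1$, where $t$ is the largest value that keeps this matrix positive semidefinite. If $Y(a,b)$ always had corank one, its kernels would form a line bundle over $\mathbb R^2$, which must be trivial. On a large circle with polar angle $\phi$, however, these kernels are uniformly close to the lines spanned by $-\sin(\phi/2)e_1+\cos(\phi/2)e_2$. Those lines form a Möbius bundle, a contradiction.

So some $Y(a,b)$ has corank at least two. By duality, the projection onto its kernel is an optimal solution of rank at least two. $\square$

## Conclusion

We have studied fixed relaxations on all instances of a class, with no promise of a low-rank solution. For Gaussian classes, the rank that finite families can guarantee equals the minimum rank up to about $m/2n$ and then jumps to about $m/n$. This gives the optimal ratio two. The objectives of Theorem 1 are shown to exist but are not constructed efficiently, while the objective of Theorem 2 is explicit. The following questions remain open:

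- What is the best ratio of a single objective? Asymptotically, it lies between $2$ and the constant of Theorem 2.
- Can the objective of Theorem 1(a) be computed in polynomial time for all ranks?
- What is the optimal ratio when $m$ is proportional to $n^2$?
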